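# Black-box complexity: Advantages of a step counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box algorithms that store $k$ search points have been defined both with and without access to the number of the current step. This article shows that the two definitions are exponentially far apart. For large $n$ and $1\le k\le n/2$, we give a class of functions on $\{0,1\}^n$ that is optimized within $n+6$ steps if only the parity of the step number is known. Without a counter, every randomized algorithm of the same memory size needs $\Omega(2^{(n-k)/2}/n^6)$ expected steps. We also determine the worst case over all classes and search spaces: for each fixed $k\ge1$, removing the counter turns $q$ steps into $q^{q\pm O(1)}$ steps. For $k=0$ it costs at most a factor of two. The classes are artificial and have function values of polynomial bit length. They are explicit for $k=1$ and rest on a counting argument for $k\ge2$.

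**Keywords:** Black-box complexity, Memory restrictions, Randomized algorithms, Lower bounds

## 1. Introduction

Droste, Jansen, and Wegener [7] proposed to study black-box optimizers that keep only $k$ of the points queried so far, together with their function values. Storch [12] proved that this restriction can be severe: some classes of functions are exponentially hard for memory size one and easy for memory size two. His algorithms may use the number $t$ of the current step, although his upper bounds do without it. In the model of Doerr and Winzen [3], and in the survey [4], such a counter is excluded. We ask how much this difference matters.

On the one hand, the counter is convenient for lower bounds. With it, every randomized algorithm is a mixture of deterministic ones, so Yao's minimax principle applies. Doerr and Lengler [5] showed that this fails without a counter, since deterministic algorithms can be trapped in loops that randomized ones leave at once.

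On the other hand, upper bounds have been able to do without the counter. For OneMax, counters can be written into the stored search point at no asymptotic cost [3,6]. An efficient algorithm has a counter of only $O(\log n)$ bits, whereas its population has about $kn$ bits. One might therefore expect such a simulation to be possible in general. To our knowledge, no superpolynomial gap between the two models was known for randomized algorithms.

We show that no efficient general simulation exists.

- For $1\le k\le n/2$, **one bit** of the counter reduces the complexity of a suitable class from exponential to linear (Corollary 10). So the exponential gap that [12] obtains from a whole additional search point already arises from one bit that is independent of the function.
- For fixed $k\ge1$, the best general replacement for a counter is, up to a factor polynomial in $q$, to **guess it anew in every step**. This turns $q$ steps into $q^{q+O(1)}$ steps, and some classes need $q^{q-O(1)}$ (Theorem 3 and Corollary 11).

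Clocks are known to help in finite-memory hypothesis testing [2,10] and in memory-less control under partial observation [11]. The idea of situations that look alike but call for alternating actions appears in [11]. A black-box algorithm has more freedom than such a controller. It may query any point, store points that merely encode notes, and inspect a point without storing it. Most of our proof shows that this freedom does not help.

Section 2 contains the general upper bounds, Section 3 the classes and the lower bound, and Section 4 the consequences. We begin with the model and the tools.

### 1.1. Black-box optimization, memory, and counters

Let $F$ be a finite class of functions $f:S\to\mathbb N$ on a finite set $S$, to be maximized. We write $+$ and $-$ for insertion into and removal from multisets.

> **Algorithm 1.** Black-box algorithm with memory size $k\ge0$ and $r\ge1$ modes.
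>
> Start with the population $P=\emptyset$ and the mode $\rho=1$. In every step:
>
> 1. Depending on $(P,\rho)$, draw a random offspring $x\in S$ and query $f(x)$.
> 2. Depending on $(P,\rho,x,f(x))$, draw a new mode in $\{1,\dots,r\}$ and a new population of size at most $k$ contained in $P+(x,f(x))$.

The computation within a step is unrestricted. For $r=1$ we call the algorithm *counter-free*; this is the model of [3]. An algorithm *with counter* has one mode, but its choices may also depend on the step number $t$; this is the model of [12]. An algorithm that uses only $t \bmod m$ is a special algorithm with $m$ modes.

Let $T(f,A)$ be the expected number of steps until $A$ queries an optimum of $f$, and let $T(F,A)=\max_{f\in F}T(f,A)$. The infimum of $T(F,A)$ over all algorithms with memory size $k$ and $r$ modes is denoted by $T_{k,r}(F)$.

### 1.2. Methods for proofs of lower bounds

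We cannot grant a counter and then apply Yao's principle, because our classes are easy with a counter. Instead we use that Algorithm 1 is a time-homogeneous Markov chain on each fixed function. We bound its success probability by a product of hitting probabilities, plus an error term, and average the logarithm of this product over the functions.

The error term accounts for hidden points that are found without being properly derived. Bounding such events is the principle behind pebbling arguments for random oracles [8,9]. Our estimate is tailored to populations and uses the following device.

### 1.3. Blind decision graphs

Let $U$ and $Y$ be finite sets. A *blind graph* $B$ is a directed acyclic graph with a start node that processes an input $v\in U^k$. Each inner node ignores one of the $k$ arguments and picks a successor from a distribution that depends only on the others. Different nodes may ignore different arguments. Each sink carries an output in $Y\cup\{\bot\}$, and $B(v)$ denotes the output reached.

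This is a size-bounded form of the number-on-the-forehead model [1]. A standard counting argument provides a hard function.

**Lemma 1.** *Let $W\ge k+|Y|+1$ and $|U|\ge2W^4$. There is a map $\Psi:U^k\to Y$ such that, for uniform $v$, every blind graph $B$ with at most $W$ nodes satisfies*
$$\Pr[B(v)=\Psi(v)]\le\frac{2\Pr[B(v)\ne\bot]+1/W}{|Y|}.\tag{1}$$
*For $k=1$, inequality (1) also holds with $U=Y$ and the identity as $\Psi$.*

**Proof.** For $k=1$ the output is independent of $v$, which gives the last claim.

In general, no node is visited twice. So $B$ is a mixture of deterministic blind graphs, and it suffices to treat these. A node can be specified in at most $kW^{|U|^{k-1}}+|Y|+1\le W^{2|U|^{k-1}}$ ways. Hence there are fewer than $2^{2W^2|U|^{k-1}}$ graphs.

Fix one of them and choose $\Psi$ uniformly. The number $X$ of inputs with $B(v)=\Psi(v)$ is binomial with mean $\mu=|U|^k\Pr[B(v)\ne\bot]/|Y|$. Since $\mathbb E[2^X]\le e^\mu\le2^{2\mu}$, we have $\Pr[X\ge2\mu+\delta]\le2^{-\delta}$. Take $\delta=|U|^k/(W|Y|)\ge2W^2|U|^{k-1}$ and apply the union bound. ∎

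## 2. Counting vs. guessing

For degraded algorithms, that is, for $k=0$, the counter is nearly useless.

**Theorem 2.** *Let $q\in\mathbb N$. If $T(F,A)\le q$ for an algorithm $A$ with counter and memory size $0$, then $T_{0,1}(F)\le2q-1$.*

**Proof.** Fix $f\in F$. Let $s_t$ be the probability of the optima of $f$ under the distribution $p_t$ used in step $t$. Then
$$q\ge\sum_{t=0}^{2q-1}(1-s_1-\dots-s_t)=2q-\sum_{t=1}^{2q-1}(2q-t)s_t .$$
The weights $2q-t$ sum to $q(2q-1)$. So the correspondingly weighted average of the $p_t$ hits an optimum with probability at least $1/(2q-1)$. It suffices to sample from this distribution in every step. ∎

For arbitrary memory size, the missing information can be guessed.

**Theorem 3.** *Let $q\in\mathbb N$ and $T(F,A)\le q$, where $A$ has memory size $k$.*

(a) *If $A$ has $m$ modes, then $T_{k,r}(F)\le e\,q(q+1)\lceil m/r\rceil^q$ for all $r\ge 1$.*

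(b) *If $A$ has a counter, then $T_{k,1}(F)\le e\,q(q+1)\,q^q$.*

**Proof.** (a) Divide the modes of $A$ into at most $r$ groups of size at most $\lceil m/r\rceil$. The new algorithm remembers only the group. In each step it guesses a mode uniformly from this group and performs a step of $A$. Afterwards it returns to its initial state with probability $1/q$.

These restarts divide the run into independent attempts of expected length $q$. By Markov's inequality, $A$ succeeds within $q$ steps with probability at least $1/(q+1)$. An attempt reproduces any given $q$ steps of $A$ with at least $(1-1/q)^{q-1}\lceil m/r\rceil^{-q}$ times their probability. So it succeeds with probability at least $\lceil m/r\rceil^{-q}/(e(q+1))$. Wald's identity gives the claim.

(b) Only the first $q$ steps of $A$ were used in (a). During these, the counter amounts to $q$ modes. ∎

## 3. Counter-free vs. counting black-box algorithms

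In the following class, points show $m$ pointers, and the optimum is reached by following pointer $t\bmod m$ in step $t$. The pointers are encoded so that reading them occupies the whole population.

Let $k\ge1$ and $m\ge2$, and let $\ell$ be a positive multiple of $m$. Put $L=\ell+3$ and $q=k+\ell+4\ge7$. Throughout this section we assume
$$2^{n-k}\ge q^{12}.\tag{2}$$

Split $S=\{0,1\}^n$ by the first $\lceil\log_2(k+1)\rceil$ bits into blocks $D_0,D_1,\dots$ of equal size $d\ge2^n/(2k)$. Let $x_0=0^n\in D_0$. We write $D=D_k$ and identify its points with their remaining bits, so that $\oplus$ is defined on $D$. Let $Y=D^m$, with components indexed by $0,\dots,m-1$. Put $W=2^{3qn}$ and fix $\Psi$ as in Lemma 1, with $U=\{0,1\}^{12qn+1}$. For $k=1$ we take $U=Y$ and the identity instead.

An *instance* consists of

- *keys* $\kappa_c\in D_c$ with labels $w_c\in U$, for $1\le c<k$,
- a point $x_1\in D$, and
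- a pair $(u(x),a(x))\in U\times Y$ for every $x\in D$.

We regard it as a function $g$ on $S$, reading bit strings as numbers:
$$g(x_0)=(\kappa_1,\dots,\kappa_{k-1},x_1),\qquad g(\kappa_c)=w_c,\qquad g(x)=(u(x),a(x))\ \text{ for }x\in D.$$
All other values are $0$. Let $K$ be the set of keys and $w=(w_1,\dots,w_{k-1})$. The *children* of $x\in D$ are the $m$ components of
$$a(x)\oplus\Psi(w,u(x)).$$
For $1\le i\le L$, let $x_{i+1}$ be the child of $x_i$ with index $j(i)=(k+i+1)\bmod m$. We call $x_1,\dots,x_{L+1}$ the *path*.

The function $f_g$ equals $g$, except that $x_{L+1}$ receives a fixed value exceeding all values of all instances. The class $\mathrm{Signpost}_{n,k,m,\ell}$ consists of all $f_g$. Its values have $O(qn)$ bits. For $k=1$ there are no keys, and the values have $O(mn)$ bits.

**Theorem 4.** *A deterministic algorithm with memory size $k$ that uses the counter only through $t\bmod m$ optimizes $\mathrm{Signpost}_{n,k,m,\ell}$ within $q$ steps.*

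**Proof.** If the population is empty, query and keep $x_0$. While $x_0$ is present and a key is missing, query and keep the first missing key. If the population is $K+x_0$, query $x_1$ and discard $x_0$. This happens in step $k+1$.

If the population is $K+x$ with $x\in D$, query the child of $x$ with index $t\bmod m$ and discard $x$. Unless the optimum was found earlier, $x_{L+1}$ is queried in step $k+L+1=q$. ∎

**Theorem 5.** *Let $A$ be any algorithm with memory size $k$ and $r<m$ modes. For at least a fraction $1/(4q^2)$ of the instances $g$,*
$$T(f_g,A)\ \ge\ \min\left\{\frac{(m/r)^\ell}{60},\ \frac{2^{(n-k)/2}}{2q^6}\right\}.$$
*In particular, $T_{k,r}(\mathrm{Signpost}_{n,k,m,\ell})$ is at least this large.*

The proof has three parts. To find $x_{i+1}$, the algorithm must almost always have the population $K+x_i$, which leaves no room for notes (Section 3.2). After moving to a wrong child it must start again from $x_1$ (Section 3.3). Finally, $K+x_i$ does not reveal $i$, so the choice of the child is essentially a guess (Section 3.4).

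### 3.1. Runs and random instances

Fix $A$ and put
$$M=\left\lfloor\min\left\{(m/r)^\ell/30,\ 2^{(n-k)/2}/q^6\right\}\right\rfloor .$$
The theorem is trivial for $M=0$, so let $M\ge1$.

The runs on $f_g$ and on $g$ agree until $x_{L+1}$ is queried, so we run $A$ on $g$. For fixed $g$, a *state* is given by a multiset of at most $k$ points and a mode. *Time* $t$ means the moment after step $t$. For $x\in D$ we use two terms.

- A state *holds* $x$ if its population is exactly $K+x$.
- A step *sees* $x$ if the population before the step, together with the offspring, contains $K+x$.

Let $g$ be a uniformly random instance. We call $x_1$ and the children of $x_1,\dots,x_L$ the *marked* points. The instance is *regular* if these $Lm+1$ points are distinct. We write $\mathbb E^*[X]$ for the expectation of the variable that equals $X$ on regular instances and $0$ otherwise.

Regular instances can also be produced by the following *path experiment*. Draw independently and uniformly the keys, their labels, $x_1$, a background pair in $U\times Y$ for each point of $D$, and pairs $(u_h,a_h)\in U\times Y$ for $1\le h\le L$. Put
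$$z_h=a_h\oplus\Psi(w,u_h),$$
and let $x_{h+1}$ be component $j(h)$ of $z_h$. If $x_1$ and all components of all $z_h$ are distinct, give $x_h$ the pair $(u_h,a_h)$ for $h\le L$, and give all other points of $D$ their background pairs.

The result is regular. Every regular instance arises with exactly its uniform probability, because it prescribes the keys, their labels, $x_1$, and exactly $d$ of the pairs. In this experiment $x_1$ and the components of the $z_h$ are independent and uniform. Hence
$$\Pr[g\text{ is not regular}]\le(Lm)^2/d.\tag{3}$$

### 3.2. Shortcuts are unlikely

Let $g$ be regular and $1\le i\le L$. For a state $\sigma$, let $\beta_i(\sigma)$ be the probability that the run from $\sigma$ queries $x_{i+1}$ in one of its first $M$ steps, while neither this step nor an earlier one sees $x_i$.

An *anchor* is the initial state or a state that holds a marked point. There are $1+r(Lm+1)\le Lm^2$ anchors. Let $\alpha_i$ be the sum of $\beta_i(\sigma)$ over the anchors $\sigma$ that do not contain $x_{i+1}$.

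The algorithm can also see $x_i$ without holding it, by keeping another point $s$ in place of one point $x$ and then querying $x$. For this case we define
$$\lambda_i=\sum_{x\in K+x_i}\ \sum_{s}\ \sum_{\rho=1}^r\ \Pr\big[\text{the state }(K+x_i-x+s,\rho)\text{ queries }x\big]\ \sum_{\sigma}\beta_i(\sigma).$$
Here $s$ is a point of $S\setminus\{x,x_{i+1}\}$ or is absent, and $\sigma$ ranges over the states whose population is contained in $K+x_i+s$. Finally, let
$$\Delta=M\sum_{i=1}^L(\alpha_i+\lambda_i).$$

**Lemma 6.** $\mathbb E^*[\Delta]\le5/q^5$.

**Proof.** Fix $i$ and use the path experiment. We condition on everything except $v=(w,u_i)\in U^k$, apply Lemma 1, and then average over the conditioning.

The tuples $z_h$ with $h\ne i$ do not depend on $u_i$. Neither do the points $x_h$ with $h\le L$ and $h\ne i+1$. If these points are distinct, let $\tilde g$ be the instance that gives them their pairs $(u_h,a_h)$ and uses the background on the rest of $D$. In the regular case, $\tilde g$ and $g$ differ at most at $x_{i+1}$. Once these points are known, the value $\tilde g(x)$ depends on $v$ only for $x\in K+x_i$, and each of these $k$ values depends only on its own argument.

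*The terms of $\alpha_i$.* Describe an anchor $\sigma$ as the initial state, or by its mode and the index of its marked point. This point is $x_1$ or a component of some $z_h$, other than component $j(i)$ of $z_i$. Consider the following procedure $B$.

1. Compute the points $x_h$ with $h\le L$ and $h\ne i+1$, and output $\bot$ if two coincide. Draw $\tau\in\{1,\dots,M\}$ and $z\in Y$ uniformly. Compute $\sigma$, using $z$ in place of $z_i$.
2. Simulate $A$ on $\tilde g$ from $\sigma$ until the offspring $y$ of step $\tau$ is chosen. Output $\bot$ as soon as a step would see $x_i$, and also if $y\notin D$.
3. Replace component $j(i)$ of $z$ by $y$ and output $z\oplus a_i$.

This is a blind graph. Item 1 is a single node that ignores $u_i$. In item 2, every choice of an offspring and every selection is made while some point of $K+x_i$ is missing, so it ignores an argument. A node records the computed points, $z$, $\tau$, the step number, the state, the offspring, and the phase of the step. This takes at most $(L+m+2k+5)n\le2qn$ bits, so there are at most $W$ nodes.

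Suppose that the instance is regular. With probability $d^{1-m}$, the tuple $z$ agrees with $z_i$ outside component $j(i)$. Since $\sigma$ does not contain $x_{i+1}$, the simulation is then faithful up to and including the first choice of $x_{i+1}$ as offspring. If the event defining $\beta_i(\sigma)$ occurs and $\tau$ is the step of this first choice, the output is $z_i\oplus a_i=\Psi(v)$. Hence
$$\Pr[B(v)=\Psi(v)]\ge\mathbb E^*[\beta_i(\sigma)]\,d^{1-m}/M.$$
By (1) and $|Y|=d^m$,
$$\mathbb E^*[\beta_i(\sigma)]\le\frac Md\Big(2\Pr[B(v)\ne\bot]+\frac1W\Big).\tag{4}$$
It follows that $\mathbb E^*[\alpha_i]\le3Lm^2M/d$.

*The terms of $\lambda_i$.* Fix which of the $k$ points of $K+x_i$ is $x$. Fix $\rho$, and fix $s$ as any point of $S$ or as absent. Describe $\sigma$ by its mode and a subset of the positions of $K+x_i+s$; there are at most $2^{k+1}r$ descriptions.

Use $B$ with this $\sigma$, and insert one node after item 1. It outputs $\bot$ if $s=x$. Otherwise it continues with the probability $p_s$ that the state $(K+x_i-x+s,\rho)$ queries $x$ on $\tilde g$, and outputs $\bot$ with the remaining probability. This node ignores the argument belonging to $x$. We set $p_s=0$ if $s=x$ or if item 1 gave $\bot$.

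If the instance is regular and $s\notin\{x,x_{i+1}\}$, then $p_s$ is the probability appearing in $\lambda_i$, and $\sigma$ does not contain $x_{i+1}$. Moreover, $\Pr[B(v)\ne\bot]\le\mathbb E[p_s]$. As for (4), the term therefore contributes at most
$$\frac Md\Big(2\,\mathbb E[p_s]+\frac1W\Big)$$
to $\mathbb E^*[\lambda_i]$. There are exponentially many $s$, but we claim that
$$\sum_s\mathbb E[p_s]\le1+2^n/d\le2k+1.\tag{5}$$

To prove this, note that one variable of the path experiment places $x$: a key $\kappa_c$, the point $x_1$, or component $j(i-1)$ of $a_{i-1}$. This variable occurs in the value of only one point $x^-$, which is $x_0$ in the first two cases and $x_{i-1}$ in the third. Condition on all other variables. Then $x$ is uniform on its block, while $x^-$ and all other keys and path points are fixed.

Let $s\ne x^-$. The state $(K+x_i-x+s,\rho)$, including its function values, is the same for all placements $x\ne s$ that survive item 1. Its probabilities of querying these placements sum to at most one. So the conditional expectation of $p_s$ is at most $1/d$. There are $2^n$ such choices of $s$, and $s=x^-$ contributes at most one. This proves (5).

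As $W\ge2^n+1$, we obtain
$$\mathbb E^*[\lambda_i]\le kr\cdot2^{k+1}r\cdot(4k+3)\frac Md\le14k^2m^22^k\frac Md.$$
Summing over $i$ and using the bounds on $d$ and $M$ gives
$$\mathbb E^*[\Delta]\le17k^2L^2m^22^k\,\frac{M^2}{d}\le\frac{34k^3L^4}{q^{12}}.$$
Since $k+L<q$, we have $k^3L^4\le q^7/8$, and the lemma follows. ∎

Call the run from the initial state *orderly* if the following holds for all $1\le i\le L$ and $0\le t<t'\le M$. If the state at time $t$ is an anchor not containing $x_{i+1}$, and step $t'$ queries $x_{i+1}$, then $x_i$ is held at some time in $[t,t')$.

**Lemma 7.** *On a regular instance, the run is orderly with probability at least $1-\Delta$.*

**Proof.** Consider a violation $(i,t,t')$. We may assume that $t'$ is the first query of $x_{i+1}$ after time $t$. Step $t'$ does not see $x_i$, because $x_i$ is not held before it and its offspring lies outside $K+x_i$.

Suppose that no step in $(t,t')$ sees $x_i$. For given $i$ and $t$, such a violation has probability at most $\alpha_i$ by the Markov property.

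Otherwise, let $t''$ be the last step in $(t,t')$ that sees $x_i$. The population before this step differs from $K+x_i$ and does not contain $x_{i+1}$. So it has the form $K+x_i-x+s$ from the definition of $\lambda_i$, and the offspring is $x$. From the resulting state, the run queries $x_{i+1}$ without seeing $x_i$ again. For given $i$ and $t''$, this has probability at most $\lambda_i$.

A union bound over $i$ and over $t$ or $t''$ completes the proof. ∎

### 3.3. Successful runs pass all levels in a row

Let $g$ be regular and $3\le i\le L-1$. A run that starts by holding $x_i$ *passes level $i$* if it later holds a child of $x_i$, the first such child is $x_{i+1}$, and $x_{i-1}$ is not queried until then. Let $\pi_i$ be the probability of this event, maximized over the starting mode.

**Lemma 8.** *On a regular instance, $x_{L+1}$ is queried within $M$ steps with probability at most $\Delta+M\prod_{i=3}^{L-1}\pi_i$.*

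**Proof.** Orderly runs have the following property for $1\le h\le i\le L$.

> $(*)$ If the state at time $t$ is an anchor containing none of $x_{h+1},\dots,x_{i+1}$, and a step $t'\in(t,M]$ queries $x_{i+1}$, then $x_h$ is held at some time in $[t,t')$.

Indeed, $x_i$ is held at some time in $[t,t')$. If $i>h$, then $x_i$ is not in the anchor. So it was queried after time $t$, and we continue by induction.

Consider an orderly run that first queries $x_{L+1}$ in step $\tau\le M$. By $(*)$ at time $0$, it holds $x_1$ before $\tau$. Let $t_1$ be the last such time. By $(*)$ at time $t_1$, it holds $x_3$ at some time $t_3\in(t_1,\tau)$.

Now suppose that it holds $x_i$ at a time $t_i\in(t_1,\tau)$, where $3\le i\le L-1$. By $(*)$ for the query of $x_{L+1}$, it holds $x_{i+1}$ in $(t_i,\tau)$. So there is a first time $t_{i+1}\in(t_i,\tau)$ at which it holds a child $y$ of $x_i$.

- If $y\ne x_{i+1}$, then $y$ is a marked point off the path. Applying $(*)$ at time $t_{i+1}$ to the query of $x_{L+1}$ shows that $x_1$ is held again before $\tau$.
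- If $x_{i-1}$ is queried in $(t_i,t_{i+1}]$, we apply $(*)$ at time $t_i$ to this query. The anchor contains none of $x_2,\dots,x_{i-1}$, so $x_1$ is held again before $\tau$.

Both cases contradict the choice of $t_1$. Hence the run passes the levels $3,\dots,L-1$ in succession, starting at time $t_3$. By the strong Markov property, this has probability at most $\prod_i\pi_i$ for each fixed starting time. There are at most $M$ starting times, and Lemma 7 accounts for the runs that are not orderly. ∎

### 3.4. Levels cannot be recognized

**Lemma 9.** *With probability at least $1/(2q^2)$, the instance is regular and $\prod_{i=3}^{L-1}\pi_i\le e^2(r/m)^\ell$.*

**Proof.** Let $\gamma$ be any instance and $x\in D$. Start $A$ on $\gamma$ in a state that holds $x$. Say that the run *chooses* $j$ if it holds a child of $x$ at some positive time, and $j$ is the least index of the first child held. Let $Q_j(\gamma,x)$ be the probability of choosing $j$, summed over the $r$ starting modes. Then $\sum_jQ_j(\gamma,x)\le r$.

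For $p\ge0$ put
$$\varphi(p)=-\ln\min\Big\{1,\ p+\frac r{m\ell}\Big\}.$$
This function is non-increasing, and $0\le\varphi\le\ln(m\ell)\le\ell$. By concavity of the logarithm,
$$\frac1m\sum_j\varphi(Q_j(\gamma,x))\ge-\ln\Big(\frac rm+\frac r{m\ell}\Big)\ge\ln\frac mr-\frac1\ell.\tag{6}$$

Fix a level $i$. Obtain $g'$ from the uniform instance $g$ by redrawing the pair at $x_{i-1}$ independently. The path points continue to refer to $g$. If $g$ is regular, then $x_i$ has the same children in both instances, and a run that passes level $i$ never uses the changed value. Thus
$$\pi_i\le Q_{j(i)}(g',x_i).\tag{7}$$

Let $R$ be the set of instances whose first $i-1$ path points are distinct. We claim that, for $\gamma\in R$ and $x\in D$,
$$\Pr[g\in R,\ g'=\gamma,\ x_i=x]=\Pr[g=\gamma]/d.\tag{8}$$
For an instance in $R$, changing the pair at the $(i-1)$-st path point leaves the first $i-1$ path points unchanged. So the instances in $R$ that can yield $\gamma$ are exactly the $|U||Y|$ instances that agree with $\gamma$ outside this pair. Each yields $\gamma$ with probability $1/(|U||Y|)$. As the second entry of the pair ranges over $Y$, exactly a fraction $1/d$ of them has $x_i=x$. This proves (8).

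Let $\xi\in D$ be uniform and independent of $g$. By (8), the variables $\varphi(Q_{j(i)}(g',x_i))$ and $\varphi(Q_{j(i)}(g,\xi))$ have the same expectation on the event $g\in R$. All regular instances lie in $R$. With (7) and $0\le\varphi\le\ell$ we get
$$\mathbb E^*[\varphi(\pi_i)]\ge\mathbb E\big[\varphi(Q_{j(i)}(g,\xi))\big]-\ell\Pr[g\text{ is not regular}].$$

Let $Z=\sum_{i=3}^{L-1}\varphi(\pi_i)$ on regular instances and $Z=0$ otherwise. Put $H=\ell\ln(m/r)$. Since $M\ge1$, we have $H\ge\ln30>2$. On the $\ell$ levels, $j(i)$ takes every value equally often. So (6), (3), and (2) yield
$$\mathbb E[Z]\ge H-1-\frac{\ell^2(Lm)^2}{d}\ge H-1-\frac{2q^7}{2^n}\ge H-\frac32 .$$
As $0\le Z\le q^2$, it follows that $\Pr[Z>H-2]\ge1/(2q^2)$. In this event $Z>0$, so $g$ is regular, and $\prod_i\pi_i\le e^{-Z}\le e^{2-H}$. ∎

**Proof of Theorem 5.** By Lemma 6 and Markov's inequality, the probability that $g$ is regular with $\Delta>1/4$ is at most $20/q^5\le1/(4q^2)$. So at least a fraction $1/(4q^2)$ of the instances satisfies both $\Delta\le1/4$ and the conclusion of Lemma 9. By Lemma 8, the optimum of such an $f_g$ is found within $M$ steps with probability at most $1/4+e^2/30<1/2$. Hence $T(f_g,A)\ge(M+1)/2$, which is at least the claimed bound. ∎

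## 4. One bit vs. the full counter

The choice $m=2$ shows the value of a single bit.

**Corollary 10.** *For all large $n$ and $1\le k\le n/2$, there is a class $F$ on $\{0,1\}^n$ with the following properties. A deterministic algorithm with memory size $k$ that knows the parity of $t$ optimizes $F$ within $n+6$ steps, whereas*
$$T_{k,1}(F)=\Omega\big(2^{(n-k)/2}/n^6\big).$$

**Proof.** Take $m=2$ and $\ell=2\lceil n/4\rceil$. Then $q\le n+6$, and (2) holds for large $n$. Apply Theorems 4 and 5 with $r=1$. ∎

The choice $m=\ell$ uses the full counter and matches Theorem 3(b).

**Corollary 11.** *Let $k\ge1$, $q\ge k+6$, and $n\ge k+(2q+12)\log_2q$. There is a class $F$ on $\{0,1\}^n$ that a deterministic algorithm with counter and memory size $k$ optimizes within $q$ steps, and that satisfies*
$$\frac{q^q}{60\,(eq)^{k+4}}\ \le\ T_{k,1}(F)\ \le\ e\,q(q+1)\,q^q .$$
*The upper bound holds for every class that is optimized in at most $q$ expected steps with counter and memory size $k$.*

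**Proof.** Take $m=\ell=q-k-4$. We have $2^{(n-k)/2}\ge q^{q+6}$, so (2) holds and Theorem 5 gives $T_{k,1}(F)\ge m^m/60$. Since $(q/m)^m\le e^{k+4}$, we have $m^m\ge q^q/(eq)^{k+4}$. The other claims are Theorems 4 and 3(b). ∎

For $k\le n/2$, Theorem 5 also separates consecutive numbers of modes. If $m$ is polynomially bounded in $n$ and $\ell=mn$, then $(m/(m-1))^\ell\ge e^n$. So a counter modulo $m$ gives polynomial time, while $m-1$ freely programmable modes require exponential time.

A persistent random seed does not replace the counter either. Theorem 5 bounds the average of $T(f_g,A)$ over a distribution that does not depend on $A$. The lower bounds therefore extend to arbitrary mixtures of algorithms, with a loss of a factor $4q^2$.

## 5. Conclusions

The memory-restricted models of [3] and [12] are not polynomially related for any fixed memory size $k\ge1$, and the largest possible gap is $q$ versus $q^{q\pm O(1)}$. Consequently, granting a counter in order to apply Yao's principle can reduce an exponential complexity to a linear one.

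Our classes are artificial, and their function values carry whole search points. We do not know whether an exponential gap occurs with polynomially many function values. The argument also gives no bound beyond $2^{(n-k)/2}$. It leaves open the case $k\ge n$, and whether losing the counter can make an easy class almost as hard as blind search.
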